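# The price of strong mixing Gaussian errors in warped wavelet regression: sharp thresholds and an Airy correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with an independent and identically distributed predictor and stationary Gaussian errors independent of it. The strong mixing coefficients of the errors are bounded by a nonincreasing sequence $a_h$ with limit $a_\infty<1/4$. The minimax squared error for the coarsest wavelet coefficient has order $V_n/n$, where $\log V_n=4A_n+O(1+A_n^{1/3})$ and $A_n=\sum_{h\le n}a_h/h$. The exponent $1/3$ cannot be lowered. For $a_h=a_\infty+\lambda(\log h)^{-b}$ with $0<b\le1$, we find the second term of $\log V_n$, whose constant is the first zero of the Airy function. We apply this to bounded regression functions of smoothness $s\ge1/2$, with known design distribution. Hard thresholding of warped wavelet coefficients keeps its usual $L_p$ rate as soon as one mixing coefficient is at most $1/(8s+4)$. If $a_\infty>1/(8s+4)$, no estimator has that rate uniformly over the model.

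**Keywords** Nonparametric regression · Warped wavelets · α-mixing · Minimax lower bound · Variance of partial sums · Airy function

## 1 Introduction

Wavelet thresholding goes back to Donoho and Johnstone (1994). Kerkyacharian and Picard (2004) adapted it to random designs by composing the wavelets with the design distribution function. For thresholding under α-mixing, see Chesneau (2014), and for mixing conditions in general, see Bradley (2005).

Gómez et al. (2021) study the warped estimator when one of the predictor and the Gaussian error is strong mixing and the other is independent and identically distributed (IID). Under a condition that forces polynomial decay of the mixing coefficients, they give variances of order $n^{-1}$ for the empirical coefficients and the risk bound $(\log n/n)^{sp/(2s+1)}$. For a parametric model they state the order $n^{-1}$ with no condition on the mixing rate.

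In this paper we determine how far the condition on the errors can be relaxed when the predictor is IID. Each of these statements turns out to be governed by one quantity, the largest value $V_n$ of $n\operatorname{Var}(\bar\epsilon_n)$ that the mixing bound allows. Our main results give the first term of $\log V_n$ for every nonincreasing bound with limit below $1/4$, and the second term for logarithmic bounds. We do not treat dependent predictors.

The closest earlier results concern the correlation coefficient $\rho(h)$ between past and future. Variances grow at most linearly if $\sum_i\rho(2^i)<\infty$ (Ibragimov 1975; Bradley 1981). Examples showing that such a condition is needed are in Ibragimov and Rozanov (1978) and Bradley (1987). When the series diverges, the bounds known to us have the form
$$n\operatorname{Var}(\bar\epsilon_n)\le C\exp\Big\{(1+\varepsilon)\sum_{i\le\log_2n}\rho(2^i)\Big\};$$
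see Peligrad (1987) and the recent version in Matsui (2026). In terms of $\sum_{h\le n}\rho(h)/h$, their leading constant is $1/\log2\approx1.44$. We show that the best constant is $2/\pi\approx0.64$. We also show that this first term does not determine the order of the variance, and we compute the correction. Our methods build on Helson and Szegő (1960) and Helson and Sarason (1967), whose work essentially contains the case of a constant bound.

On the statistical side, Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) showed that, with an IID design, homoscedastic long memory errors affect the rate only through the constant term of the regression function. We use their idea to pass from $V_n$ to the risk.

Section 2 gives the background and Section 3 the model. The results are in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Warped wavelets and Besov balls

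Let $G$ be a distribution function with positive density on a compact interval $\mathcal I$. Write $\|\cdot\|_p$ for the norm of $L_p(\mathcal I,dx)$, $1\le p<\infty$. Let $\psi_{-1,0}\equiv1$ and $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the orthonormal basis of $L_2[0,1]$ obtained by periodizing a bounded, compactly supported wavelet. The warped coefficients of $f$ are $\beta_{j,k}=\int f\,\psi_{j,k}(G)\,dG$.

Let $\ell_{j,k}$ be the Lebesgue measure of $\{x:\psi_{j,k}(G(x))\ne0\}$. At each level the supports have bounded overlap, so
$$\Big\|\sum_kc_k\psi_{j,k}(G)\Big\|_p^p\le C2^{jp/2}\sum_k|c_k|^p\ell_{j,k},\qquad\sum_k\ell_{j,k}\le C.\tag{1}$$
For $s,M>0$ we use the weighted Besov ball
$$\mathcal B=\Big\{f:\|f\|_\infty\le M,\ \sum_k|\beta_{j,k}|^p\ell_{j,k}\le M^p2^{-jp(s+1/2)}\text{ for all }j\ge0\Big\}.$$
If the density is bounded above and below, the second condition is the usual coefficient condition for $f\circ G^{-1}\in B_{s,p,\infty}$.

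### 2.2 Mixing coefficients

For a stationary sequence $(\epsilon_i)$ and $h\ge1$, let
$$\alpha(h)=\sup\{|P(E\cap F)-P(E)P(F)|:E\in\sigma(\epsilon_i,i\le0),\ F\in\sigma(\epsilon_i,i\ge h)\}.$$
One always has $\alpha(h)\le1/4$, and the sequence is strong mixing if $\alpha(h)\to0$. Let $\rho(h)$ be the supremum of the correlations between linear combinations of $\epsilon_i$, $i\le0$, and linear combinations of $\epsilon_i$, $i\ge h$.

## 3 Model specification and estimation

We observe $(X_i,Y_i)$, $1\le i\le n$, where
$$Y_i=f(X_i)+\epsilon_i.\tag{2}$$
The following assumptions hold throughout.

**Assumption 1** The $X_i$ are IID with known distribution function $G$ as in Section 2.1, and they are independent of the errors.

**Assumption 2** The sequence $a=(a_h)_{h\ge1}$ is nonincreasing, takes values in $[0,1/4]$, and has limit $a_\infty<1/4$. The errors belong to $\mathcal N(a)$, the class of centered, stationary, jointly Gaussian sequences with variance one and $\alpha(h)\le a_h$ for all $h\ge1$.

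Put $\delta_n=\sqrt{\log n/n}$ and define $J$ by $2^J\le1/\delta_n<2^{J+1}$. The estimator of Kerkyacharian and Picard (2004), used by Gómez et al. (2021), is
$$\hat f=\sum_{j=-1}^J\sum_k\hat\beta_{j,k}\,I(|\hat\beta_{j,k}|\ge\kappa\delta_n)\,\psi_{j,k}(G),\qquad\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\psi_{j,k}(G(X_i))Y_i.\tag{3}$$
With $\bar\epsilon_n=n^{-1}\sum_{i=1}^n\epsilon_i$, define
$$V_n=\sup_{\mathcal N(a)}n\operatorname{Var}(\bar\epsilon_n),\qquad A_n=\sum_{h=1}^n\frac{a_h}h.$$
Note that $1\le V_n\le n$. Positive constants $c,C$ may depend on $a$ and on the other fixed parameters. They do not depend on $n$, on $f$, or on the member of $\mathcal N(a)$.

## 4 Theoretical results

### 4.1 A parametric case

We start with the model in Section 4.1 of Gómez et al. (2021).

**Proposition 1** *Let $f(x)=\beta x$, $\mathcal I\subset(0,\infty)$ and $\hat\beta=\sum X_iY_i/\sum X_i^2$. Then*
$$c\operatorname{Var}(\bar\epsilon_n)\le\operatorname{Var}(\hat\beta)\le C\{n^{-1}+\operatorname{Var}(\bar\epsilon_n)\}.$$
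*In particular, $\sup_{\mathcal N(a)}\operatorname{Var}(\hat\beta)\asymp V_n/n$.*

By Theorem 1 below, $n\operatorname{Var}(\hat\beta)\to\infty$ for some fixed error sequence in $\mathcal N(a)$ whenever $\sum a_h/h=\infty$. So the order $n^{-1}$ stated there does require a condition on the mixing rate. The discrepancy comes from their display (11), which replaces $E\{X_1X_2/(\sum X_t^2)^2\}$, of order $n^{-2}$, by a term of order $n^{-4}$.

### 4.2 The size of $V_n$

**Theorem 1** *Under Assumption 2,*
$$4A_n-C\le\log V_n\le4A_n+C(1+A_n^{1/3}).$$
*A single sequence in $\mathcal N(a)$ satisfies $n\operatorname{Var}(\bar\epsilon_n)\ge ce^{4A_n}$ for all $n$.*

For Gaussian sequences $\rho(h)=\sin(2\pi\alpha(h))$ (Lemma 1), and $\rho(h)$ depends only on the covariances. Hence every weakly stationary sequence with $\rho(h)\to0$ satisfies
$$n\operatorname{Var}(\bar\epsilon_n)\le C\exp\Big\{\Big(\frac2\pi+o(1)\Big)\sum_{h\le n}\frac{\rho(h)}h\Big\},$$
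and no constant smaller than $2/\pi$ works.

One might expect that $V_n\asymp e^{4A_n}$. Our main theorem shows that this is false in general. Let $-\xi=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

**Theorem 2** *Under Assumption 2, suppose that $a_h=a_\infty+\lambda(\log h)^{-b}$ for all large $h$, where $\lambda>0$ and $0<b\le1$. Then*
$$\log V_n=4A_n+(\xi+o(1))\,\Gamma_n+O(1),$$
*where*
$$\Gamma_n=\begin{cases}\lambda(32\pi^2b^2)^{1/3}\displaystyle\int_1^{\log n}t^{-b-2/3}\,dt,&a_\infty=0,\\[3mm]\{16\pi\lambda^2b^2\tan(2\pi a_\infty)\}^{1/3}\displaystyle\int_1^{\log n}t^{-2(1+b)/3}\,dt,&a_\infty>0.\end{cases}$$

In the strong mixing case $a_\infty=0$, we therefore have $V_n\asymp e^{4A_n}$ if and only if $b>1/3$. At $b=1/3$,
$$V_n=\exp\{6\lambda(\log n)^{2/3}\}\,(\log n)^{\lambda\xi(32\pi^2/9)^{1/3}+o(1)}.$$
For $b<1/3$ we have $\Gamma_n\asymp A_n^{(1-3b)/(3-3b)}$. Letting $b\downarrow0$ shows that the exponent $1/3$ in Theorem 1 is best possible. For $b=1$ and any $a_\infty<1/4$,
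$$V_n\asymp n^{4a_\infty}(\log n)^{4\lambda}.\tag{4}$$

### 4.3 The nonparametric case

**Proposition 2** *Let $p\ge1$, and take suprema over $\|f\|_\infty\le M$ and $\mathcal N(a)$. Then:*

1. *$\sup E|\hat\beta_{j,k}-\beta_{j,k}|^{2p}\le Cn^{-p}$ for $0\le j\le J$ and all $k$;*
2. *$\sup E|\hat\beta_{-1,0}-\beta_{-1,0}|^{2p}\asymp\inf_T\sup E|T-\beta_{-1,0}|^{2p}\asymp(V_n/n)^p$, where $T$ ranges over all estimators.*

Thus the variance bound $O(n^{-1})$ in Proposition 1 of Gómez et al. (2021) holds over $\mathcal N(a)$ if and only if $\sum a_h/h<\infty$. If $a_h=\lambda/\log h$ for large $h$, the moment bound $O((\log n/n)^p)$ in their Proposition 2 holds over $\mathcal N(a)$ if and only if $\lambda\le1/4$. Their risk bound tolerates much more dependence.

**Theorem 3** *Under Assumptions 1 and 2, let $s\ge1/2$ and $1\le p<\infty$, and let $\kappa$ be large enough. With suprema over $f\in\mathcal B$ and $\mathcal N(a)$,*
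$$c\Big(\frac{V_n}n\Big)^{p/2}\le\inf_{\tilde f}\sup E\|\tilde f-f\|_p^p\le\sup E\|\hat f-f\|_p^p\le C\Big(\frac{\log n}n\Big)^{\frac{sp}{2s+1}}+C\Big(\frac{V_n}n\Big)^{p/2}.$$
*Consequently:*

1. *If $a_h\le1/(8s+4)$ for some $h$, then $\hat f$ attains the rate $(\log n/n)^{sp/(2s+1)}$.*
2. *If $a_\infty>1/(8s+4)$, no estimator attains it. The minimax risk then has exact order $(V_n/n)^{p/2}$, which $\hat f$ attains.*
3. *If $a_h=1/(8s+4)+\lambda/\log h$ for large $h$, with $\lambda>0$, the rate in item 1 is attainable if and only if $\lambda\le s/(4s+2)$.*

In case 2, Theorems 1 and 2 describe the nonparametric minimax risk itself, including the Airy term.

## 5 Conclusion

With an IID predictor and Gaussian errors, the variance, moment and risk bounds of Gómez et al. (2021) have three different limits of validity. The variance bound needs $\sum a_h/h<\infty$. Among bounds $a_h=\lambda/\log h$, the moment bound holds up to $\lambda=1/4$. The risk bound does not need strong mixing at all, and its critical level is $1/(8s+4)$. None of these limits can be moved by changing the estimator. We have found the second term of $\log V_n$ only for the sequences in Theorem 2.

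## Appendix: Proofs

Identify the circle with $(-\pi,\pi]$, write $z=e^{ix}$, and take densities with respect to $dx/2\pi$. Let $\mu$ be the spectral probability measure of the errors. Let $\mathcal A$ be the disc algebra, which is the uniform closure of the polynomials in $z$, and let $H^1$ be the Hardy space. The Fejér kernel $K_n(x)=\sin^2(nx/2)/\{n\sin^2(x/2)\}$ has degree $n-1$. It satisfies $K_n(x)\le Cn/(1+n^2x^2)$, and
$$n\operatorname{Var}(\bar\epsilon_n)=\int K_n\,d\mu\ge cn\,\mu\{|x|\le1/n\}.\tag{5}$$

### A.1 Preliminaries

The three lemmas of this section assemble classical facts.

**Lemma 1** *For a stationary Gaussian sequence, $\alpha(h)=(2\pi)^{-1}\arcsin\rho(h)$.*

*Proof* Two centered jointly Gaussian variables with correlation $r$ are both positive with probability $1/4+(\arcsin r)/2\pi$. This gives the inequality $\ge$, as in Kolmogorov and Rozanov (1960).

For the converse we use the following theorem of Borell (1985). If $U,V'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0<\rho<1$, then parallel half-spaces maximize $P(U\in E,V'\in F)$ among sets of given probabilities. For half-spaces, the covariance of the indicators is the integral over $r\in[0,\rho]$ of the bivariate normal density with correlation $r$, evaluated at a fixed point. It is therefore at most $\int_0^\rho(2\pi\sqrt{1-r^2})^{-1}dr=(\arcsin\rho)/2\pi$.

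We may assume $0<\rho=\rho(h)<1$ and consider events depending on finitely many variables. In canonical coordinates, padded to equal dimension, they are events about standard vectors $U,V$ with cross-covariance $\operatorname{diag}(r_i)$, $0\le r_i\le\rho$. Realize $V_i=(r_i/\rho)V_i'+(1-r_i^2/\rho^2)^{1/2}Z_i$ with $Z$ independent of $(U,V')$. Borell's bound applies conditionally on $Z$. Negative covariances are handled by taking a complement. ∎

The next criterion is in the spirit of Helson and Sarason (1967) and Arocena et al. (1981).

**Lemma 2** *We have $\rho(h)\le r$ if and only if*
$$\Big|\int z^hH\,d\mu\Big|\le r\int|H|\,d\mu\quad\text{for all }H\in\mathcal A.\tag{6}$$
*If $\mu$ has density $w$, it suffices that $|w-F|\le rw$ for some $F\in z^{1-h}H^1$.*

*Proof* The bound $\rho(h)\le r$ says that $|\int z^hPQ\,d\mu|\le r\|P\|_{L_2(\mu)}\|Q\|_{L_2(\mu)}$ for all $P,Q\in\mathcal A$. This follows from (6) by the Cauchy–Schwarz inequality. Conversely, a polynomial $H$ factors as $BQ^2$, with $B$ a finite Blaschke product and $Q\in\mathcal A$. Take $P=BQ$ and pass to uniform limits. The last statement holds because $\int z^hHF\,dx=0$. ∎

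Condition (6) is invariant under rotation. Hence the spectral measures of $\mathcal N(a)$ are stable under convolution with any symmetric probability measure. They also have no atoms: if $z_0$ were an atom, taking $H=\{(1+\bar z_0z)/2\}^m$ with $m\to\infty$ would give $\rho(h)=1$ for all $h$.

Expanding the square shows that, for $0\le\theta\le\pi/2$,
$$\cos\theta\cosh u\le\cos v\quad\Longrightarrow\quad|1-e^{u\pm iv}\cos\theta|\le\sin\theta.\tag{7}$$

The map $\zeta=\log\{(1+z)/(1-z)\}$ sends the disc onto the strip $|\operatorname{Im}\zeta|<\pi/2$, and we identify functions on the two domains. On the circle,
$$\zeta=t\pm i\pi/2,\qquad t=\log\cot(|x|/2),\qquad|dt/dx|=\cosh t,\qquad|1-z|\le2e^{-t}.$$

**Lemma 3** *Let $\varphi:\mathbb R\to\mathbb R$ be bounded and Lipschitz, and vanish near $-\infty$. The function*
$$\Phi_\varphi(\zeta)=\frac1\pi\int\{1+\tanh(\zeta-u)\}\varphi(u)\,du$$
*is analytic in the strip and extends continuously to its boundary lines, with*
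$$\Phi_\varphi(t\pm i\pi/2)=\frac2\pi\int_{-\infty}^t\varphi+E_\varphi(t)\pm i\varphi(t),$$
$$E_\varphi(t)=\frac1\pi\int_0^\infty(\coth v-1)\{\varphi(t-v)-\varphi(t+v)\}\,dv.$$
*Moreover $|E_\varphi|\le\operatorname{Lip}(\varphi)$. If $\varphi$ has compact support, then $\Phi_\varphi\in\mathcal A$. If $\sup|\varphi|<\pi/2$, then $e^{\Phi_\varphi}\in H^1$.*

*Proof* Since $\tanh(v\pm i\pi/2)=\coth v$, the boundary values follow from the Plemelj formula. The bound on $E_\varphi$ follows from $\int_0^\infty v(\coth v-1)\,dv=\pi^2/12$. If the support is compact, $\Phi_\varphi$ has limits at both ends of the closed strip. Finally, $\operatorname{Im}\Phi_\varphi$ is the Poisson integral of $\pm\varphi$. So $\sup|\varphi|<\pi/2$ implies $|e^{\Phi_\varphi}|\le C\operatorname{Re}e^{\Phi_\varphi}$, which is a harmonic majorant. ∎

### A.2 Upper bounds in Theorems 1 and 2

Call a function $R:\mathbb R\to[0,5]$ a *local bound* if every spectral measure of $\mathcal N(a)$ satisfies
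$$\Big|\int H\,d\mu\Big|\le\int R(t)|H|\,d\mu\quad\text{for all }H\in\mathcal A.$$
Write $H=z^hH+(1-z^h)H$. By Lemmas 1 and 2, for each $h$ the function
$$R_h(t)=\sin(2\pi a_h)+\min(2,2he^{-t})\tag{8}$$
is a local bound. We first turn a local bound into a variance bound, and then combine the functions $R_h$.

**Lemma 4** *Let $R$ be a local bound with $R\le\sin\vartheta$ on $[t_*,\infty)$, where $t_*\ge0$, $\vartheta$ is Lipschitz, and $0\le\vartheta\le\theta^*<\pi/2$. If $\log n\ge t_*$, then*
$$\log V_n\le t_*+\frac2\pi\int_{t_*}^{\log n}\vartheta+C,$$
*where $C$ depends only on $\theta^*$ and on a bound for $\operatorname{Lip}(\vartheta)$.*

*Proof* For $T\ge t_*$ put $I(T)=t_*+\frac2\pi\int_{t_*}^T\vartheta$. On $[t_*,\infty)$ let $\varphi(t)=\{\pi/2-\vartheta(t)\}\min\{1,(T+1-t)_+\}$. Extend $\varphi$ linearly to the value $0$ at $t_*-1$, and by $0$ to the left. Taking $H=e^{\Phi_\varphi}$ gives
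$$\int(\cos\varphi-R)|H|\,d\mu\le0.$$
By Lemma 3 the integrand is at least $-C$ for $t<t_*$, is nonnegative on $[t_*,T+1]$, and is at least $c(1-\sin\theta^*)e^{T-I(T)}$ for $t\ge T+1$. Hence $\mu\{t\ge T+1\}\le Ce^{I(T)-T}$.

With $N=\log n$, it follows that $\mu\{t\ge T\}\le Ce^{I(N)-T}$ for all $T\le N$, the case $T\le t_*+1$ being trivial. Since $nK_n\le\min(n^2,1+e^{2t})$,
$$n\int K_n\,d\mu\le1+\int_{-\infty}^N2e^{2T}\mu\{t\ge T\}\,dT\le Cne^{I(N)}.\qquad∎$$

The next lemma uses an analytic partition of unity. Its gradient term resembles the one in the IMS localization formula (Simon 1983). Put
$$m(u)=u-2\log(2+u_+),\qquad h(u)=\lceil e^{m(u)}\rceil,\qquad\bar\theta(u)=2\pi a_{h(u)}.$$
The functions $m$ and $h$ are nondecreasing, and $\bar\theta$ is nonincreasing.

**Lemma 5** *Let $q\in C_c^\infty(0,B)$ be real with $\int q^2=1$, and let $\Lambda$ be a smooth increasing bijection of $\mathbb R$. Put $\sigma(t,y)=\Lambda^{-1}(\Lambda(t)-y)$ and $D=\Lambda'^3+\Lambda'|\Lambda''|+|\Lambda'''|$. There is a local bound such that, for $t\ge0$,*
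$$\begin{aligned}R(t)\le{}&\int_0^B\sin\bar\theta(\sigma(t,y))\Big\{q(y)^2+\frac{\pi^2}2\Lambda'(t)^2q'(y)^2\Big\}dy\\&+C\int e^{-|t-u|}\,\bar\theta(\sigma(u,B))D(u)\,du+\frac C{(1+t)^2},\end{aligned}\tag{9}$$
*where $C$ depends only on $q$.*

*Proof* Let $g$ be the $N(0,\pi^2/4)$ density, extended to an entire function. For $\tau\in\mathbb R$ put
$$p_\tau(u)=q(\Lambda(u)-\tau)^2,\qquad H_\tau(\zeta)=\int g(\zeta-u)p_\tau(u)\,du.$$
Each $H_\tau$ belongs to $\mathcal A$. Since $\int p_\tau(u)\,d\tau=1$, we have $\int H_\tau(\zeta)\,d\tau=1$ for every finite $\zeta$, and hence $\mu$-almost everywhere. Since $|g(v\pm i\pi/2)|=e^{1/2}g(v)$, we also have $\int|H_\tau(t\pm i\pi/2)|\,d\tau\le e^{1/2}$.

Let $h_\tau=h(\Lambda^{-1}(\tau))$. Apply (8), with lag $h_\tau$, to $H_\tau H$ and integrate over $\tau$. The values of $H_\tau$ on the two boundary lines are conjugate, so
$$R(t)=\int R_{h_\tau}(t)\,|H_\tau(t+i\pi/2)|\,d\tau\le3e^{1/2}$$
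is a local bound.

If $p_\tau(u)\ne0$, then $\sigma(u,B)\le\Lambda^{-1}(\tau)\le u$. The second term of (8) therefore contributes at most
$$Ce^{-t}\int g(t-u)h(u)\,du\le C(1+t)^{-2}.$$

The moments of orders $0,1,2$ of $v\mapsto g(v+i\pi/2)$ are $1$, $-i\pi/2$ and $0$. Taylor's formula with integral remainder gives
$$\Big|H_\tau(t+i\pi/2)-p_\tau(t)-\frac{i\pi}2p_\tau'(t)\Big|\le C\int e^{-|t-u|}|p_\tau'''(u)|\,du.$$
With $q$ and $q'$ evaluated at $y=\Lambda(t)-\tau$,
$$\Big|p_\tau+\frac{i\pi}2p_\tau'\Big|=|q^2+i\pi\Lambda'qq'|\le q^2+\frac{\pi^2}2\Lambda'^2q'^2.$$
Multiply by $\sin\bar\theta(\Lambda^{-1}(\tau))$, integrate over $\tau$, and use $\int|p_\tau'''(u)|\,d\tau\le CD(u)$. This gives (9). ∎

From now on fix $\theta^*\in(2\pi a_\infty,\pi/2)$.

*Proof of the upper bound in Theorem 1* Fix $q$ with $B=1$, and take $\Lambda(u)=u/L$ with $L\ge1$. Put $\tilde\theta(t)=\int e^{-|t-u|}\bar\theta(u)\,du$. By monotonicity $\tilde\theta\ge\bar\theta$, so (9) gives
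$$R(t)\le\sin\bar\theta(t-L)+C_0e(t),\qquad e(t)=L^{-2}\tilde\theta(t-L)+(1+t)^{-2}.$$
Define
$$\vartheta(t)=\int_{t-L-1}^{t-L}\bar\theta+\frac{C_0e(t)}{\cos\theta^*}.$$
Its Lipschitz constant on $[0,\infty)$ is bounded uniformly in $L$. There is $L_0\ge1$ such that $\vartheta\le\theta^*$ on $[2L,\infty)$ whenever $L\ge L_0$. On that interval $R\le\sin\vartheta$ by the mean value theorem. With $N=\log n\ge2L$ and $\Theta=\int_0^N\bar\theta$, Lemma 4 gives
$$\log V_n\le2L+\frac2\pi\Theta+CL^{-2}\Theta+C.$$

Next, $1=m'(u)+2/(2+u)$ for $u>0$. A change of variables gives $\int_0^N\bar\theta m'\le2\pi A_n+C$. Splitting the integral at $u=\Theta$ gives
$$\int_0^N\frac{2\bar\theta(u)}{2+u}\,du\le\pi\log(2+\Theta)+2.$$
Hence $\Theta\le2\pi A_n+C\log(2+A_n)$. Take $L=L_0+A_n^{1/3}$, which satisfies $2L\le\log n$ for large $n$. ∎

For Theorem 2 put $\theta(t)=2\pi(a_\infty+\lambda t^{-b})$ and
$$L(t)=\begin{cases}(t/b)^{1/3},&a_\infty=0,\\\{\tan(2\pi a_\infty)/|\theta'(t)|\}^{1/3},&a_\infty>0,\end{cases}\qquad\gamma(t)=|\theta'(t)|L(t).$$
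Both $L$ and $\gamma$ are constant multiples of powers of $t$. As $t\to\infty$,
$$\log t=o(L),\qquad L=o(t),\qquad t^{-2}=o(\gamma),\qquad\gamma\sim L^{-2}\tan\theta=o(\theta).\tag{10}$$
Uniformly for bounded $y$,
$$\theta(t+yL(t))=\theta(t)-(y+o(1))\gamma(t).\tag{11}$$
Let $\eta_*=\xi(\pi^2/2)^{1/3}$. A direct calculation gives, for fixed $\eta$,
$$\frac2\pi\int_1^{\log n}(\theta+\eta\gamma)=4A_n+\frac\eta{\eta_*}\,\xi\Gamma_n+O(1).\tag{12}$$
It therefore suffices to show that (12) is an upper bound for $\log V_n$ when $\eta>\eta_*$, and a lower bound when $0<\eta<\eta_*$. The $O(1)$ terms may depend on $\eta$.

*Proof of the upper bound in Theorem 2* The lowest Dirichlet eigenvalue of $-\frac{\pi^2}2\frac{d^2}{dy^2}+y$ on $(0,\infty)$ is $\eta_*$, with eigenfunction $\operatorname{Ai}((2/\pi^2)^{1/3}y-\xi)$. Given $\eta>\eta_*$, we can thus choose $q$ as in Lemma 5 with
$$\mathcal E(q)=\int\Big(\frac{\pi^2}2q'^2+yq^2\Big)dy<\eta.$$
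Choose $\Lambda$ with $\Lambda'=1/L$ on $[1,\infty)$ and $\Lambda'$ constant on $(-\infty,0]$. Then $D$ is bounded and $D(t)=O(L(t)^{-3})$. By (10), the last two terms of (9) are $o(\gamma(t))$.

Uniformly for $0\le y\le B$ we have $m(\sigma(t,y))=t-(y+o(1))L(t)$. So (11) gives $\bar\theta(\sigma(t,y))\le\theta+(y+o(1))\gamma$. Since $L^{-2}\sin\theta\sim\gamma\cos\theta$, we obtain
$$R(t)\le\sin\theta+(\mathcal E(q)+o(1))\gamma\cos\theta\le\sin(\theta+\eta\gamma)$$
for all large $t$. Apply Lemma 4 with $\vartheta=\theta+\eta\gamma$ and a fixed large $t_*$. ∎

### A.3 Lower bound in Theorem 1

For $j\ge0$ let $d_j=2(a_{2^{j+1}}-a_{2^{j+2}})\in[0,1/2]$. Let $Q_j$ be the convolution of $(1-z)^{-d_j}$ with $K_{2^j}$. It is a polynomial in $z$ of degree less than $2^j$. Since a sector is convex, $|\arg Q_j|\le\pi d_j/2$. We claim that, uniformly in $j$ and $x$,
$$\log|Q_j(e^{ix})|=d_j\log\min(2^j,1/|x|)+O(d_j).\tag{13}$$

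Let $Z$ have density $K_{2^j}$, put $r=\max(|x|,2^{-j})$, and let $U=|1-e^{i(x+Z)}|/r$. Then $EU^{1/2}\le C$. The density of $x+Z$ is at most $C/r$ on $[-r/2,r/2]$, so also $EU^{-1/2}\le C$. By Jensen's inequality, $EU^{-d_j}=e^{O(d_j)}$. Since
$$\cos(\pi d_j/2)\,r^{-d_j}EU^{-d_j}\le|Q_j|\le r^{-d_j}EU^{-d_j},$$
the claim follows.

For $l\ge0$ define
$$W_l=(1-z)^{-4a_\infty}\prod_{j\ge l}Q_j^2,\qquad w=|W_0|.$$
The products converge for $x\ne0$, and $w$ is even. If $|x|\asymp2^{-N}$, then (13) and the monotonicity of $a$ give
$$\log w(x)=4\log2\sum_{l=1}^Na_{2^{l+1}}+O(1)=4A_{2^N}+O(1).\tag{14}$$
As $a_\infty<1/4$, the function $w$ is integrable. By (13), all partial products are bounded in modulus by $Cw$. Thus $W_l\in H^1$ by dominated convergence.

Let $2^l\le h<2^{l+1}$. Then $|\arg W_l|\le2\pi a_{2^{l+1}}\le2\pi a_h$. The function
$$F=\cos(2\pi a_h)\,W_l\prod_{j<l}|Q_j|^2$$
belongs to $z^{1-h}H^1$. By (7) with $u=0$, it satisfies $|w-F|\le\sin(2\pi a_h)w$. By Lemmas 1 and 2, the Gaussian sequence with spectral density proportional to $w$ lies in $\mathcal N(a)$. Finally, (5) and (14) give $n\operatorname{Var}(\bar\epsilon_n)\ge ce^{4A_n}$. ∎

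### A.4 Lower bound in Theorem 2

Fix $0<\eta<\eta_*$. Choose a smooth $\vartheta:\mathbb R\to[0,\theta^*]$ that vanishes for $t\le0$ and equals $\theta+\eta\gamma$ for large $t$. By Lemma 3, the function $w=|e^{\Phi_\vartheta}|$ is even and integrable, and
$$w\asymp\exp\Big(\frac2\pi\int_{-\infty}^t\vartheta\Big).\tag{15}$$
Steps 1–3 show that this spectral density has $\rho(h)\le\sin\theta(\log h)$ for all large $h$. Step 4 deals with the remaining lags. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

*Step 1: a Riccati inequality.* Choose $\delta>0$ with $\eta'=\eta+3\delta<\eta_*$, and put
$$S_0(y)=\pi\frac d{dy}\log\operatorname{Ai}\big((2/\pi^2)^{1/3}(y-\eta')\big).$$
Because $\eta'<\eta_*$, this function is smooth on a neighborhood of $[0,\infty)$. Airy's equation gives
$$\frac\pi2S_0'+\frac12S_0^2=y-\eta'.$$
The expansion $\operatorname{Ai}'(x)/\operatorname{Ai}(x)=-\sqrt x-1/(4x)+O(x^{-5/2})$ shows that, for some $y_1>0$, we have $S_0<0$ and $-\delta\le\frac\pi2S_0'<0$ on $[y_1,\infty)$.

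Let $S$ be smooth on $\mathbb R$, constant on $(-\infty,-1]$, equal to $S_0$ on $[0,y_1]$, and such that $S'(y)=\{1-\chi(y-y_1)\}S_0'(y)$ for $y\ge y_1$. On $[y_1,\infty)$ we have $S_0\le S\le0$ and $S'\le0$, and $S$ is constant beyond $y_1+1$. Hence, with $\bar y=\min(y,y_1+1)$,
$$\frac\pi2S'(y)+\frac12S(y)^2\le\bar y-\eta-2\delta\qquad(y\ge0).\tag{16}$$

*Step 2: short scales.* Put $\nu=2\theta^*/\pi<1$. For large $h$ define $T$ by $T+(2/\nu)\log T=\log h$. Let
$$\vartheta_1(t)=\vartheta(t)\chi(t-T),\qquad\vartheta_0=\vartheta-\vartheta_1,\qquad w_i=|e^{\Phi_{\vartheta_i}}|,$$
so that $w=w_0w_1$. We approximate $w_0$ by a trigonometric polynomial.

The function $\vartheta_0$ is supported in $[0,T+1]$, and its first two derivatives are bounded uniformly in $T$. By Lemma 3,
$$\Big|\frac d{dt}\log w_0\Big|=\Big|\frac2\pi\vartheta_0+E_{\vartheta_0'}\Big|\le Ce^{-2\operatorname{dist}(t,[0,T+1])}.$$
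Since $|dt/dx|=\cosh t$, the function $\log w_0$ is $Ce^T$-Lipschitz on the circle.

Also let $\tilde t=\min(t_+,T)$, so that $e^{-\tilde t(x)}\asymp|x|+e^{-T}$. Lemma 3 gives
$$|\log w_0(x+x')-\log w_0(x)|\le\nu|\tilde t(x+x')-\tilde t(x)|+C\le\nu\log(1+e^T|x'|)+C.$$
Use the Lipschitz bound when $e^T|x'|\le1$ and this bound otherwise. The result is
$$|w_0(x+x')/w_0(x)-1|\le C(e^T|x'|)^\nu.$$
Since $\int|x'|^\nu K_h(x')\,dx'\le Ch^{-\nu}$, the trigonometric polynomial $P=w_0*K_h$, of degree less than $h$, satisfies
$$|P/w_0-1|\le C(e^T/h)^\nu=CT^{-2}.\tag{17}$$

*Step 3: long scales.* In this step $\theta,\gamma,L$ denote their values at $T$, and $y=(t-T)/L$. All error terms are uniform in $t$ as $T\to\infty$. Put
$$\theta_-=\theta-\delta\gamma,\qquad\varphi(t)=\frac\pi2\gamma S'(y),$$
$$F_1=\cos\theta_-\,\exp\{\Phi_{\vartheta_1}+\Phi_\varphi+\gamma LS(-1)\}.$$
The support of $\varphi$ is compact. By Lemma 3, $F_1\in H^1$ and $F_1/w_1=e^{u\pm iv}\cos\theta_-$, where
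$$u=\gamma LS(y)+O(\gamma/L),\qquad v=\vartheta_1(t)+\frac\pi2\gamma S'(y).$$
We verify the hypothesis of (7) for the angle $\theta_-$. By (10),
$$\log\cosh u\le u^2/2=\gamma\tan\theta\,\{S(y)^2/2+o(1)\}.$$
For $y<0$, both $u$ and $v$ are $o(\theta)$, while $-\log\cos\theta_-\ge\theta_-^2/2$. So the hypothesis holds there.

Now let $y\ge0$. Since $\vartheta$ is eventually decreasing, (11) gives
$$0\le\vartheta_1(t)\le\vartheta(T+L\bar y)=\theta+(\eta-\bar y+o(1))\gamma.$$
As $\gamma=o(\theta)$, it follows that $|v|\le\theta+\gamma\{\eta-\bar y+\frac\pi2S'(y)+o(1)\}$. Uniformly for bounded $r$,
$$\log\cos(\theta+\gamma r)=\log\cos\theta-(r+o(1))\gamma\tan\theta.$$
Therefore, by (16),
$$\log\frac{\cos v}{\cos\theta_-\cosh u}\ge\gamma\tan\theta\Big\{\bar y-\eta-\delta-\frac\pi2S'-\frac12S^2-o(1)\Big\}\ge(\delta-o(1))\gamma\tan\theta>0.$$

Thus $|1-F_1/w_1|\le\sin\theta_-$. The function $F=PF_1$ belongs to $z^{1-h}H^1$, and (17) gives
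$$|1-F/w|\le\sin\theta_-+CT^{-2}.$$
By (10) and (11), $T^{-2}=o(\gamma)$ and $2\pi a_h=\theta-o(\gamma)$. The right side is therefore at most $\sin(2\pi a_h)$ for all $h\ge h_0$, say. So (6) holds for $w$ at these lags, with $r=\sin(2\pi a_h)$.

*Step 4: the first lags.* Write integrals with respect to $dx/2\pi$. Let $r_0=\sin(2\pi a_{h_0})>0$ and
$$w^*=1+\varepsilon w,\qquad\varepsilon=\frac{r_0}{2h_0\int w}.$$
Adding a constant to a density preserves (6), so $w^*$ satisfies the required bounds for $h\ge h_0$.

For a polynomial $H$, write $zH=H_1+H_2$, where $H_1$ contains the terms of degree less than $h_0$. Then $\|H_1\|_\infty\le h_0\int|H|$. Applying (6) at lag $h_0$ to $H_2$ gives
$$\Big|\int zHw^*\Big|=\varepsilon\Big|\int zHw\Big|\le\varepsilon r_0\int|H|w+2\varepsilon h_0\int|H|\int w=r_0\int|H|w^*.$$
Hence $w^*$ has $\rho(h)\le\rho(1)\le r_0\le\sin(2\pi a_h)$ for $h\le h_0$. After normalization it defines a member of $\mathcal N(a)$. By (5) and (15), the expression (12) is a lower bound for $\log V_n$. ∎

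### A.5 The statistical results

*Proof of Proposition 1* Let $u_i=X_i/\sum_tX_t^2$, so that $\hat\beta-\beta=\sum u_i\epsilon_i$ and $c/n\le u_i\le C/n$. By exchangeability and independence,
$$\operatorname{Var}(\hat\beta)=n(Eu_1^2-Eu_1u_2)+n^2E(u_1u_2)\operatorname{Var}(\bar\epsilon_n).$$
The first term lies in $[0,C/n]$, and $n^2E(u_1u_2)\asymp1$. ∎

*Lower bounds in Proposition 2 and Theorem 3* Choose a spectral measure $\mu$ of $\mathcal N(a)$ with $\int K_n\,d\mu\ge V_n/2$. Let $r=e^{-1/n}$, and let $P_r(x)\asymp n/(1+n^2x^2)$ be the Poisson kernel. The density $P_r*\mu$ also defines a member of $\mathcal N(a)$. Since $P_r(x-x')\ge cn^{-1}P_r(x)P_r(x')$ and $P_r\ge cK_n$,
$$P_r*\mu\ge vP_r,\qquad v=cV_n/n\le1.$$
This error sequence is therefore the sum of a Gaussian autoregression, with variance $v$ and coefficient $r$, and an independent sequence.

Let $\Delta=\min(M,1)\sqrt v$. The constant functions $\pm\Delta$ belong to $\mathcal B$. Adding independent noise cannot increase the Kullback–Leibler divergence, so the divergence between the two laws of the data is at most
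$$\frac{(2\Delta)^2}{2v}\Big\{1+(n-1)\frac{1-r}{1+r}\Big\}\le3.$$
Every test between them has maximal error probability at least $e^{-3}/4$ (Tsybakov 2009, Theorem 2.2). Both lower bounds follow. ∎

*Upper bounds in Proposition 2* Let $0\le j\le J$. Since $\int\psi_{j,k}=0$, the variables
$$Z_i=\psi_{j,k}(G(X_i))Y_i-\beta_{j,k}$$
are independent and centered conditionally on the errors. Their conditional variances are at most $(M+|\epsilon_i|)^2$, and $|Z_i|\le C2^{j/2}(1+|\epsilon_i|)$. Apply Rosenthal's inequality conditionally and take expectations:
$$E|\hat\beta_{j,k}-\beta_{j,k}|^{2p}\le Cn^{-2p}\{n^p+n2^{j(p-1)}\}\le Cn^{-p}.$$
For $j=-1$, the error is the Gaussian variable $\bar\epsilon_n$ plus a centered average of bounded IID variables. Its moment of order $2p$ is at most $C(V_n/n)^p$. ∎

*Upper bound in Theorem 3* Let $\Sigma$ be the covariance matrix of $(\epsilon_1,\dots,\epsilon_n)$. Since $\mu*\mu$ is a spectral measure of $\mathcal N(a)$,
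$$\|\Sigma\|^2\le\sum_{i,l}\Sigma_{il}^2=n\int K_n\,d(\mu*\mu)\le nV_n.$$
Gaussian concentration gives $P(\sum\epsilon_i^2>4n)\le\exp(-\frac12\sqrt{n/V_n})$. By Theorem 1, $V_n=n^{4a_\infty+o(1)}$. Hence the event
$$\Big\{\sum\epsilon_i^2\le4n,\ \max_i|\epsilon_i|\le\log n\Big\}$$
fails with probability smaller than any power of $1/n$. On this event apply Bernstein's inequality conditionally to the $Z_i$. Since $2^{J/2}\delta_n\log n\to0$, for $\kappa$ large enough we get
$$P(|\hat\beta_{j,k}-\beta_{j,k}|>\kappa\delta_n/2)\le Cn^{-2p}\qquad(0\le j\le J).$$

Let $\tilde\beta_{j,k}$ be the thresholded coefficient. Its error is always at most $|\hat\beta_{j,k}-\beta_{j,k}|+\kappa\delta_n$. It is at most $C\min(|\beta_{j,k}|,\delta_n)$ when $|\hat\beta_{j,k}-\beta_{j,k}|\le\kappa\delta_n/2$. By Proposition 2 and the Cauchy–Schwarz inequality,
$$E|\tilde\beta_{j,k}-\beta_{j,k}|^p\le C\min(|\beta_{j,k}|,\delta_n)^p+Cn^{-p}\qquad(0\le j\le J).$$
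Now (1) and Minkowski's inequality yield
$$(E\|\hat f-f\|_p^p)^{1/p}\le C\Big[\sqrt{V_n/n}+\delta_n+\sum_{j=0}^J\Big\{\min(2^{-js},2^{j/2}\delta_n)+\frac{2^{j/2}}n\Big\}+2^{-Js}\Big].$$
Since $s\ge1/2$, the right side is at most $C\{\sqrt{V_n/n}+\delta_n^{2s/(2s+1)}\}$, as required.

The two bounds show that the rate $(\log n/n)^{sp/(2s+1)}$ is attainable, and is then attained by $\hat f$, if and only if
$$V_n=O\big(n^{1/(2s+1)}(\log n)^{2s/(2s+1)}\big).$$
For item 1, apply Lemma 4 to the local bound (8), with $\vartheta(t)=2\pi a_h+Ce^{-t}$ and a fixed large $t_*$. This gives $V_n\le Cn^{4a_h}\le Cn^{1/(2s+1)}$. Item 2 follows from $V_n=n^{4a_\infty+o(1)}$, and item 3 from (4). ∎
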